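# Learning Causal Directions from Network Dependence: A Minimax Threshold for Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian DAG models for network data usually give the errors of all variables one common covariance across units. Markov equivalent DAGs are then indistinguishable. We let the error of each variable be a Gaussian Markov field with constant variance and its own unknown weights on a known network $G$, and we observe a single $n\times p$ data matrix. The model is identifiable, without faithfulness or a given ordering, exactly when the error correlation matrices differ across every edge of the transitive reduction of the DAG.

We then determine how large this difference must be. Assume that the error correlations are well conditioned, that variances are bounded above and below, that the total edge weight at each node is bounded, and that nonzero coefficients are at least $\beta$ in size. For large $p$ and every network with at least $\log^3p$ disjoint edges, the squared Frobenius separation needed to recover the DAG is, up to constants,
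$$\min_{U\subseteq[n]}\Big\{|U|+\beta^{-1}\sqrt{e(G-U)\log p}\Big\},$$
where $e(G-U)$ counts the edges left after deleting the units in $U$. A polynomial-time algorithm attains this threshold without estimating any network weight. If separation is measured as non-proportionality of the edge correlations, the same threshold holds under Gaussian confounding and measurement error that are i.i.d. across units, with arbitrary covariance among the variables.

## 1. Introduction

Let $\mathcal G$ be a directed acyclic graph (DAG) on $p$ variables, with parent sets $\Pi_j$ and weighted adjacency matrix $B=(\beta_{lj})$, where $\beta_{lj}\ne0$ exactly when $l\to j$. A Gaussian DAG model generates the columns of a data matrix $X\in\mathbb R^{n\times p}$ by
$$X_j=\sum_{l\in\Pi_j}\beta_{lj}X_l+\omega_j\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N_n(0,\Sigma_j),\qquad j=1,\dots,p,\tag{1}$$
where $\omega_j>0$ and the vectors $\varepsilon_j$ are independent. Rows correspond to units, such as cells or people. In the classical case $\Sigma_j=I_n$, observational data determine at most the Markov equivalence class of $\mathcal G$.

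Li, Madrid Padilla and Zhou (2024) studied units linked by a known network $G$. They took $\Sigma_1=\dots=\Sigma_p$, with inverse supported on $G$, and proved that Markov equivalent DAGs still have equal maximized likelihoods. Their error bounds assume a known topological ordering, and they name this assumption as the first limitation to be removed. Chen and Zhou (2026) extended the model to mixed data, again with a common covariance. Both papers treat dependence as something to be estimated and removed.

A common covariance is a strong restriction. Two genes need not be equally correlated between the same two cells, and two traits need not be equally shared between the same two friends. Without the restriction, each $\Sigma_j$ has one free parameter per network edge and is seen through a single vector, so it cannot in general be estimated. On the other hand, the dependence may now reveal causal directions. This paper determines when it does. We obtain:

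1. a necessary and sufficient condition for identifiability (Theorem 1);
2. a polynomial-time method that recovers the ordering and the DAG from one matrix under boundedness and separation conditions, allowing $p\gg n$ (Theorem 2);
3. the same guarantee under Gaussian confounding and measurement error that are i.i.d. across units, given a stronger form of separation (Theorem 2);
4. a matching lower bound, for large $p$, on every network with $\log^3p$ disjoint edges (Theorem 3 and Corollary 4).

That Gaussian sources with different covariances can be unmixed is a classical principle of blind source separation (Belouchrani et al., 1997; Yeredor, 2010), and Theorem 1 is its version for DAGs. The main contribution is the threshold, which holds when the covariances are unknown and vary freely from edge to edge.

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the main results and compares them with earlier work. Section 5 discusses limitations. The proofs are in the Appendix.

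**Notations.** We write $[p]=\{1,\dots,p\}$, $\mathbf e_j$ for a standard basis vector, and $\circ$ for the entrywise product. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_f$ and $\|\cdot\|_\infty$ are the operator, Frobenius and entrywise maximum norms. For a graph $H$ on $[n]$, $e(H)$ is its number of edges, and
$$\langle S,S'\rangle_H=\sum_{i\sim k}S_{ik}S'_{ik},\qquad \|S\|_H^2=\langle S,S\rangle_H ,$$
where the sum runs over ordered pairs adjacent in $H$. The letters $i,k$ index units. Positive constants $c,C$ may change from line to line and depend at most on the number $K$ in Assumption 1.

## 2. A DAG Model with Variable-Specific Dependence

### 2.1 Semi-Markovian Model

Let $\mathcal C(G)$ be the set of positive definite $n\times n$ matrices with unit diagonal whose inverses vanish at all distinct pairs that are not adjacent in $G$. We assume (1) with unknown $\Sigma_1,\dots,\Sigma_p\in\mathcal C(G)$.

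The unit diagonal, also used by Chen and Zhou (2026), gives every row the same Gaussian distribution. Thus neither non-Gaussianity nor heteroscedasticity is available for orienting edges.

We observe
$$Y=X+N,\tag{2}$$
where $N$ is independent of $X$ and has i.i.d. $\mathcal N_p(0,\Gamma)$ rows, with $\Gamma\succeq0$ unknown. The case $\Gamma=0$ is clean data. A general $\Gamma$ covers measurement error. It also covers hidden Gaussian confounders that are i.i.d. across units, since adding a matrix $\eta$ to the errors in (1) adds $\eta(I-B)^{-1}$ to $X$.

### 2.2 Covariance Structure

Put $W=(I-B)\operatorname{diag}(\omega_j^{-1})$, with columns $w_j$, and $\Lambda=W^{-1}$. Then $Xw_j=\varepsilon_j$ and $X_a=\sum_j\Lambda_{ja}\varepsilon_j$. The rows $y_i$ of $Y$ satisfy, for $i\neq k$,
$$\Psi:=\operatorname{Cov}(y_i)=\Lambda^\top\Lambda+\Gamma,\qquad 
C^{ik}:=\operatorname{Cov}(y_i,y_k)=\Lambda^\top\operatorname{diag}\big((\Sigma_1)_{ik},\dots,(\Sigma_p)_{ik}\big)\Lambda.\tag{3}$$
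In particular, $C^{ik}$ is symmetric and does not involve $\Gamma$.

A set $A\subseteq[p]$ is *ancestral* if it contains the parents of its members. An edge $l\to j$ is *irreducible* if there is no other directed path from $l$ to $j$. The irreducible edges form the transitive reduction of $\mathcal G$. Since $\Lambda_{ja}$ is $\omega_j$ times the total effect of $j$ on $a$, two facts hold for ancestral $A$ and $j\notin A$.

- **(F1)** $\Lambda_{jj}=\omega_j$, and $\Lambda_{ja}=0$ for all $a\in A$.
- **(F2)** If $\Pi_j\not\subseteq A$, there is an irreducible edge $l\to j$ with $l\notin A$. For this edge, $\Lambda_{lj}=\omega_l\beta_{lj}$.

For (F2), take the last element $l$ of $\Pi_j\setminus A$ in a topological ordering. A longer path from $l$ to $j$ would enter $j$ through a later parent, which is also outside $A$.

### 2.3 Identifiability

**Theorem 1.** *Let $X$ follow (1) with all $\Sigma_j\in\mathcal C(G)$. If $\Sigma_l\neq\Sigma_j$ for every irreducible edge $l\to j$, then no other choice of $(B,\omega,\Sigma_1,\dots,\Sigma_p)$ gives the same distribution. If $\Sigma_l=\Sigma_j$ for some irreducible edge $l\to j$, then the same distribution arises from a DAG that contains $j\to l$.*

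Competing representations here may use any DAG, and no faithfulness or sparsity is imposed.

## 3. Methods

The method has three inputs besides the data and the network: the bound $K$ and the minimum coefficient size $\beta\in(0,1/2]$ of Assumption 1 below, and a confidence parameter $x\ge\max\{1,\log p\}$. Define
$$t=\frac{x}{\beta^2},\qquad \rho=\rho(G,t)=\min_{U\subseteq[n]}\Big\{|U|+\sqrt{t\,e(G-U)}\Big\}.\tag{4}$$
The algorithm does not need to compute $\rho$.

### 3.1 Thinning the Network

A unit of very high degree contributes much noise but only bounded signal, so we first cap the degrees. For an integer $d\ge1$, scan the edges of $G$ in a fixed order, and keep an edge if both of its endpoints currently have fewer than $d$ kept edges. Call the result $H_d$. Let $d_*$ be the smallest $d$ with $e(H_d)\le td^2$, and set $H=H_{d_*}$.

### 3.2 Moment Matrices

Averaging $y_iy_k^\top$ over edges can lose the signal, because differences between the $\Sigma_j$ may change sign from edge to edge. We use fourth moments instead. With $\widehat\Psi=Y^\top Y/n$ and sums over ordered pairs adjacent in $H$, let
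$$\widehat Q(ab\,|\,rs)=\sum_{i\sim k}(y_{ia}y_{ib}-\widehat\Psi_{ab})(y_{kr}y_{ks}-\widehat\Psi_{rs}).$$
For each $(r,s)\in[p]^2$, define the $p\times p$ matrix
$$\widehat M^{rs}_{ab}=\tfrac12\big\{\widehat Q(ar\,|\,bs)+\widehat Q(as\,|\,br)-\widehat Q(ab\,|\,rs)\big\}.\tag{5}$$
Because $C^{ik}$ is symmetric, this combination isolates one of the three Gaussian pairings. It estimates
$$M^{rs}=\sum_{i\sim k}C^{ik}_{rs}\,C^{ik}.$$

Set $\sigma_0=\beta td_*+x^2$ and $\sigma=C_1\sigma_0$, where $C_1$ is the constant of Lemma 8. The *robust version* of the method uses the index set $\mathcal Z=[p]^2$. The *clean version*, meant for $\Gamma=0$, adds an index $0$ to $\mathcal Z$, with
$$\widehat M^0=R\widehat\Psi,\qquad M^0=R\Psi,\qquad R=\sigma_0\sqrt{n/x}.$$
In either case, (3) gives, for all $z\in\mathcal Z$,
$$M^z=\Lambda^\top\operatorname{diag}(\lambda_1^z,\dots,\lambda_p^z)\Lambda,\qquad \lambda_j^{rs}=\sum_{i\sim k}(\Sigma_j)_{ik}C^{ik}_{rs},\qquad\lambda_j^0=R.\tag{6}$$
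We write $\lambda_j=(\lambda_j^z)_{z\in\mathcal Z}$.

### 3.3 Estimating the Ordering by Linear Programming

For $A\subseteq[p]$ and $j\notin A$, define
$$\mathcal V(A)=\big\{v\in\mathbb R^p:\|v\|_1\le1,\ |(\widehat M^zv)_a|\le\sigma\text{ for all }z\in\mathcal Z,\ a\in A\big\},\qquad \phi_j^z(v)=(\widehat M^zv)_j.$$
Suppose $A$ is ancestral. If it contains the parents of $j$, the vectors $\phi_j(v)=(\phi_j^z(v))_z$, $v\in\mathcal V(A)$, lie near a line. Otherwise they spread in two directions. To measure this, choose $z_*$ to maximize $\max_{v\in\mathcal V(A)}|\phi_j^z(v)|$, and put
$$\operatorname{score}(A,j)=\max\big\{\|\phi_j(v)\|_\infty:\ v\in\mathcal V(A),\ \phi_j^{z_*}(v)=0\big\}.$$

**Algorithm 1.** Start with $A=\emptyset$ and repeat the following steps $p$ times.

1. Choose $j\notin A$ with the smallest $\operatorname{score}(A,j)$.
2. Let $\hat\beta_j$ minimize $\max_{z\in\mathcal Z,\,a\in A}|(\widehat M^z(\mathbf e_j-u))_a|$ over $u$ supported on $A$ with $\|u\|_1\le K$.
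3. Add $j$ to $A$.

Return the order of selection, $\widehat B=(\hat\beta_1,\dots,\hat\beta_p)$, and $\widehat{\mathcal G}=\{l\to j:|\hat\beta_{lj}|>\beta/2\}$.

The algorithm solves $O(p^4)$ linear programs of polynomial size. Selecting one source at a time follows DirectLiNGAM (Shimizu et al., 2011), and Step 2 is a variant of the Dantzig selector (Candès and Tao, 2007). Lagged fourth moments were used for source separation by Hyvärinen (2001). Dropping the zero-lag covariance to remove white noise appears in Belouchrani and Cichocki (2000).

## 4. Main Theoretical Results

Fix $K\ge2$, $\beta\in(0,1/2]$ and $\gamma>0$.

**Assumption 1.** For every $j$:

- (a) $\Sigma_j\in\mathcal C(G)$ has its eigenvalues in $[1/K,K]$;
- (b) $\omega_j\ge1/K$ and $\Psi_{jj}\le K$;
- (c) $\sum_l|\beta_{lj}|\le K$ and $\sum_l|\beta_{jl}|\le K$;
- (d) $|\beta_{lj}|\ge\beta$ for all $l\in\Pi_j$.

We consider two classes of models that satisfy Assumption 1.

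- **The clean class $\mathcal P_0$.** Here $\Gamma=0$, and $\|\Sigma_j-\Sigma_l\|_f\ge\gamma$ for every irreducible edge $l\to j$.
- **The contaminated class $\mathcal P_1$.** Here $\Gamma$ is restricted only by (b). We require $\|\Sigma_j\|_G\ge\gamma$ for all $j$, and $\|\alpha_1\Sigma_j+\alpha_2\Sigma_l\|_G\ge\gamma$ for every irreducible edge $l\to j$ and all $|\alpha_1|+|\alpha_2|=1$.

The second condition says that the edge correlations of the two errors are not proportional. We use the clean version of Algorithm 1 for $\mathcal P_0$ and the robust version for $\mathcal P_1$.

### 4.1 Recovery of the Ordering and the DAG

**Theorem 2.** *There are constants $C_2,C_3$, depending only on $K$, with the following property. Let $G$ be any network, let $x\ge\max\{1,\log p\}$, and put $\bar\rho=\rho(G,t)+t+x^2/\beta$. Suppose that*
$$\min\{\gamma^2,n\}\ge C_2\,\bar\rho.\tag{7}$$
*Then for every model in $\mathcal P_0$ or $\mathcal P_1$, with probability at least $1-e^{-x}$, Algorithm 1 returns a topological ordering of $\mathcal G$ and $\widehat{\mathcal G}=\mathcal G$. On the same event,*
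$$\|\widehat B-B\|_\infty\le C_3\sqrt{x/n}\quad\text{in }\mathcal P_0,\qquad \|\widehat B-B\|_\infty\le C_3\,\beta\bar\rho/\gamma^2\quad\text{in }\mathcal P_1.$$

**Remark.** The proof uses the Markov property of $\Sigma_j$ only to pass from $\|\cdot\|_f$ to $\|\cdot\|_G$. Theorem 2 therefore holds for a misspecified network if the separation is measured in $\|\cdot\|_G$.

### 4.2 The Minimax Threshold

For the rest of this section, $x=\log p$ and $t=\log p/\beta^2$.

**Assumption 2.** The network $G$ contains at least $\log^3p$ pairwise disjoint edges.

**Theorem 3.** *There are absolute constants $c_2>0$ and $p_0\geq3$ with the following property. Let $p\ge p_0$, let $G$ satisfy Assumption 2, and suppose $\gamma^2\le c_2\,\rho(G,t)$. Then for every estimator $\hat\pi$ of the ordering,*
$$\sup_{\mathcal P_0\cap\mathcal P_1}\mathbb P\big(\hat\pi\text{ is not a topological ordering of }\mathcal G\big)\ge\tfrac12 .$$
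*This holds even if the skeleton of $\mathcal G$ and the covariance $\Psi$ are revealed.*

The extra terms in (7) are dominated whenever the problem is nontrivial, so the two theorems match.

**Corollary 4.** *Let $p\ge p_0$ and let $G$ satisfy Assumption 2. Let $\mathcal P$ be $\mathcal P_0$ or $\mathcal P_1$, and suppose it contains a model whose DAG has an edge.*

1. *If $\gamma^2\ge C\rho(G,t)$, Algorithm 1 recovers $\mathcal G$ with probability at least $1-1/p$, uniformly over $\mathcal P$.*
2. *If $\gamma^2\le c_2\rho(G,t)$, every estimator of $\mathcal G$ has worst-case error probability at least $1/2$ over $\mathcal P$.*

For regular networks the threshold becomes a sample size.

**Corollary 5.** *Let $p\ge p_0$ and $n\ge4\log^3p$, and let $G$ be regular of degree $d_G\ge1$. Write $\gamma^2=n\delta^2$, with $\delta^2\le\min\{1,c_2/4\}$. In each of $\mathcal P_0$ and $\mathcal P_1$, recovery in the sense of Corollary 4 is possible if $n\ge Cn_*$ and impossible if $n\le cn_*$, where*
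$$n_*=\frac{d_G\log p}{\beta^2\delta^4}.$$
*If $G$ is complete, recovery is impossible for all such $n$.*

A complete network encodes no knowledge of which units interact, so some such knowledge is necessary at this level of separation.

For irregular networks, the deletion of $U$ in (4) changes the rate. If $G$ is a clique on $n_0\le n/2$ units together with a perfect matching on the others, and $t\le n$, then $\rho$ has order $n_0+\sqrt{nt}$. Counting all edges would give $n_0\sqrt t+\sqrt{nt}$.

### 4.3 Comparison to Other Results

Li et al. (2024) bound the $\ell_2$ error of each column of $B$ by order $\sqrt{s\log p/n}$, where $s$ is the maximum in-degree. They need the true ordering and an initial estimate of the network precision matrix. In $\mathcal P_0$, under (7), thresholding $\widehat B$ at $\beta/2$ gives that rate with neither. The results are not nested: their model has no separation, and it allows a nonconstant diagonal in the row covariance.

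For independent data, full identifiability follows from non-Gaussian errors (Shimizu et al., 2011) or equal error variances (Peters and Bühlmann, 2014). Gao, Tai and Aragam (2022) give the optimal sample size in the latter case.

Heterogeneous data offer another route. Rothenhäusler et al. (2015) and Montagna (2026) use several environments, and Zou, Li and Lin (2026) use heteroscedasticity under hidden confounding. In our model all rows have the same distribution. Guo et al. (2023) identify the DAG from conditional independences between exchangeable units, using data from many environments. Our units are not exchangeable, and the network is observed once and may be connected.

In source separation, Bachoc et al. (2020) and Miettinen et al. (2021) treat spatial and graph signals. Their second-order methods use covariances weighted by chosen kernels or adjacency matrices, or a parametric covariance model. Such weighted covariances need not distinguish the sources in our classes, where each edge has its own weight.

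The square root in (4) is familiar from the detection of quadratic functionals (Ingster and Suslina, 2003). The usual comparison of a mixture with a simple null does not give the factor $\beta^{-1}\sqrt{\log p}$, because the dependence in our construction can be easy to detect. We compare two mixtures directly (Lemma 11).

## 5. Discussion

When variables depend on the network in different ways, one observational data matrix can determine the entire causal DAG. Within the classes studied here, the network affects the difficulty only through $\rho(G,t)$, and the optimal threshold is attained in polynomial time.

The theory has several restrictions. It assumes identically distributed rows and bounded condition numbers, and it does not track the dependence on $K$. The algorithm takes $K$ and $\beta$ as inputs, and we report no numerical experiments. The lower bound is not proved for networks with fewer than $\log^3p$ disjoint edges. Confounders that are themselves correlated along the network are not covered.

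## Appendix A. Technical Details of Section 4

### A.1 Some Auxiliary Results

We use the following published results. Here $g$ is a standard Gaussian vector and $q\ge2$.

**(T1)** Hanson–Wright inequality (see Vershynin, 2018). For any square matrix $M$,
$$\|g^\top Mg-\operatorname{tr}M\|_{L^q}\le C(\sqrt q\|M\|_f+q\|M\|_2).$$

**(T2)** Maurey–Pisier inequality (Pisier, 1986) and Gaussian concentration. For locally Lipschitz $F$ of polynomial growth,
$$\|F(g)-\mathbb EF(g)\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F(g)\|_2\big\|_{L^q}.$$
If $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\ell^2/2}$ for all real $s$.

**(T3)** Sudakov–Fernique inequality (see Vershynin, 2018). Of two centered Gaussian processes on a finite set, the one whose increments all have larger variance has the larger expected maximum.

**(T4)** Grothendieck factorization (see Pisier, 2012). For a real matrix $M$, let $\|M\|_{\infty\to1}$ be the maximum of $s^\top Ms'$ over sign vectors $s,s'$. There are probability vectors $\pi,\pi'$ such that, for all $u,v$,
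$$|u^\top Mv|\le2\|M\|_{\infty\to1}\Big(\sum_i\pi_iu_i^2\Big)^{1/2}\Big(\sum_k\pi'_kv_k^2\Big)^{1/2}.$$

**(T5)** Entropy and transport along the Ornstein–Uhlenbeck flow (Otto and Villani, 2000). Let $\mu_0=\mathcal N_n(0,I)$ and $\mathcal I(\nu)=\int\|\nabla\log(d\nu/d\mu_0)\|_2^2\,d\nu$. Let $\nu$ have a smooth positive density and finite divergence from $\mu_0$. Let $\nu_\tau$ be the law of $e^{-\tau}V+\sqrt{1-e^{-2\tau}}Z$, for independent $V\sim\nu$ and $Z\sim\mu_0$. Then, with $\mathcal W_2$ the quadratic Wasserstein distance,
$$\mathrm{KL}(\nu\|\mu_0)-\mathrm{KL}(\nu_\tau\|\mu_0)=\int_0^\tau\mathcal I(\nu_r)\,dr,\qquad \mathcal W_2(\nu,\nu_\tau)\le\int_0^\tau\mathcal I(\nu_r)^{1/2}\,dr.$$

We also use an elementary bound. Each row of a symmetric matrix $S$ has Euclidean norm at most $\|S\|_2$. Hence, if a set $U$ meets every edge of a graph $H'$, then
$$\|S\|_{H'}^2\le2|U|\,\|S\|_2^2.\tag{8}$$

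**Lemma 6.** *Let $\Sigma,\Sigma'\in\mathcal C(G)$ have eigenvalues in $[1/K,K]$ and inverses $\Theta,\Theta'$. Then*
$$\max\{\|\Sigma-\Sigma'\|_f,\|\Theta-\Theta'\|_f\}\le K^2\min\{\|\Sigma-\Sigma'\|_G,\|\Theta-\Theta'\|_G\}.$$

**Lemma 7.** *We have $\rho/3\le td_*\le2\rho+t$. For every symmetric $S$, $\|S\|_H^2\ge\|S\|_G^2-4td_*\|S\|_2^2$.*

### A.2 Error and Signal of the Moment Matrices

**Lemma 8.** *Under Assumption 1 there is a constant $C_1$ such that, if $\max\{1,\log p\}\le x\le n$, then $\max_{z}\|\widehat M^z-M^z\|_\infty\le C_1\sigma_0$ with probability at least $1-e^{-x}$.*

**Lemma 9.** *Assume (7) with $C_2$ large. In either class, every irreducible edge $l\to j$ satisfies*
$$\|\alpha_1\lambda_j+\alpha_2\lambda_l\|_\infty\ge c\gamma^2(|\alpha_1|+|\alpha_2|)\quad\text{for all }\alpha\in\mathbb R^2.$$
*For every $j$, $\|\lambda_j\|_\infty\ge R$ in $\mathcal P_0$, and $\|\lambda_j\|_\infty\ge c\gamma^2$ in $\mathcal P_1$.*

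### A.3 Tools for the Lower Bound

The first lemma spreads weak random correlations over an arbitrary bipartite subnetwork. Its constants are absolute.

**Lemma 10.** *Let $H'$ be a bipartite subgraph of $G$ with $m'\ge1$ edges and degrees at most $d$. Let $0<\kappa\le c_1/d$, where $c_1$ is a small absolute constant. There is a map $\Delta$ from $\mathbb R^{m'}$ to symmetric $n\times n$ matrices, vanishing in the rows and columns of units not covered by $H'$, such that:*

1. *$I+\Delta(g)\in\mathcal C(G)$ and $\|\Delta(g)\|_2\le1/8$ for every $g$;*
2. *$\Delta(0)=0$, and $\Delta$ is $\sqrt{32\kappa}$-Lipschitz into the Frobenius norm;*
3. *for standard Gaussian $g$, $\mathbb E\Delta(g)=0$ and $\mathbb P(\|\Delta(g)\|_G^2\ge\kappa m'/512)\ge1-e^{-m'/128}$.*

The second lemma shows that it is hard to detect a small rotation of such a field with white noise.

**Lemma 11.** *Let $\Delta=\Delta(g)$ be a symmetric matrix that is an $\ell$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector $g$. Suppose $\mathbb E\Delta=0$ and $\|\Delta\|_2\le1/8$. Given $g$, let $V\sim\mathcal N_n(0,I+\Delta)$, and let $Z\sim\mathcal N_n(0,I)$ be independent of $(g,V)$. Let $P_\theta$ be the law of*
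$$(V\cos\theta+Z\sin\theta,\ -V\sin\theta+Z\cos\theta).$$
*Then for $|\theta|\le\pi/6$,*
$$\mathrm{KL}(P_\theta\|P_0)\le256\,\ell^2\sin^2\theta\ \mathbb E\|\Delta\|_f^2.$$

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

Assume the separation condition, and take a second representation, marked by primes. Relabel so that $1,\dots,p$ is a topological ordering of $\mathcal G'$. We show by induction that each $[j]$ is ancestral in $\mathcal G$.

Suppose $(\Psi v)_a=0$ for all $a\le j$. Since $\Psi=\Lambda'^\top\Lambda'$ with $\Lambda'$ upper triangular, we get $(\Lambda'v)_a=0$ for $a\le j$. Then $Xv$ is a combination of $\varepsilon'_{j+1},\dots,\varepsilon'_p$, so it is independent of $X_j$.

Now let $A=[j-1]$ be ancestral in $\mathcal G$, and suppose $\Pi_j\not\subseteq A$. Take $l$ from (F2), and put $v=\Lambda_{lj}w_j-\Lambda_{jj}w_l$. Then $(\Psi v)_a=\Lambda_{lj}\Lambda_{ja}-\Lambda_{jj}\Lambda_{la}=0$ for all $a\le j$. However,
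$$\operatorname{Cov}(Xv,X_j)=\Lambda_{lj}\Lambda_{jj}(\Sigma_j-\Sigma_l)\ne0,$$
a contradiction. The two DAGs therefore share an ordering. Uniqueness of the Cholesky factor of $\Psi$ gives $\Lambda=\Lambda'$, which determines $B$, $\omega$ and $\Sigma_j=\operatorname{Cov}(Xw_j)$.

Conversely, let $l\to j$ be irreducible with $\Sigma_l=\Sigma_j$. The proper ancestors of $j$ other than $l$ form an ancestral set containing $\Pi_l$. Hence some topological ordering places $l$ immediately before $j$.

Choose an orthogonal matrix $O$, acting only on the coordinates $l,j$, such that the corresponding $2\times2$ block of $\Lambda'=O\Lambda$ has positive diagonal and $\Lambda'_{lj}=0$. Then $\Lambda'$ is triangular for the ordering with $l$ and $j$ swapped. Writing $\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)$, we have $X=(\varepsilon O^\top)\Lambda'$, and $\varepsilon O^\top$ has the law of $\varepsilon$. The Gram matrix of the block is unchanged and is not diagonal, so $\Lambda'_{jl}\ne0$. As $j$ and $l$ are consecutive, the new DAG contains $j\to l$. ∎

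### B.2 Proof of Theorem 2

Condition (7) gives $x\le n$. We work on the event of Lemma 8, where
$$\|(\widehat M^z-M^z)v\|_\infty\le\sigma\|v\|_1\quad\text{for all }z\text{ and }v.$$
By Lemma 7, $\sigma\le2C_1\beta\bar\rho$. By Assumption 1, every row and column of $W$ has $\ell_1$ norm at most $L=K(K+1)$. Let $A$ be ancestral and $j\notin A$.

*Step 1: the score is small if $\Pi_j\subseteq A$.* Since $\mathbf e_j-\beta_j=\omega_jw_j$, where $\beta_j$ is the $j$th column of $B$, equation (6) gives
$$(M^zv)_j=\omega_j(\Lambda v)_j\lambda_j^z+\sum_{a\in\Pi_j}\beta_{aj}(M^zv)_a .$$
For $v\in\mathcal V(A)$ and $a\in A$ we have $|(M^zv)_a|\le2\sigma$. So, with $\eta=(2K+1)\sigma$ and $u=\lambda_j/\|\lambda_j\|_\infty$, there are scalars $\psi(v)$ with
$$\|\phi_j(v)-\psi(v)u\|_\infty\le\eta\qquad\text{for all }v\in\mathcal V(A).$$
Let $h=\max_{v\in\mathcal V(A)}\|\phi_j(v)\|_\infty$, attained at some $v_*$ in coordinate $z_*$. If $h\le3\eta$, the score is at most $3\eta$.

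If $h>3\eta$, then $|\psi(v_*)|\le h+\eta$ and $|\psi(v_*)u_{z_*}|\ge h-\eta$, so $|u_{z_*}|\ge1/2$. Any $v\in\mathcal V(A)$ with $\phi_j^{z_*}(v)=0$ then has $|\psi(v)|\le2\eta$. In both cases, $\operatorname{score}(A,j)\le3\eta$.

*Step 2: the score is large if $\Pi_j\not\subseteq A$.* Take $l$ from (F2). For $|\alpha_1|+|\alpha_2|=1$, put $v=(\alpha_1w_j+\alpha_2w_l)/L$. Then $\|v\|_1\le1$ and
$$(M^zv)_a=(\alpha_1\Lambda_{ja}\lambda_j^z+\alpha_2\Lambda_{la}\lambda_l^z)/L .$$
By (F1) this vanishes for $a\in A$, so $v\in\mathcal V(A)$. Choose $\alpha$ to solve the single homogeneous linear equation $\phi_j^{z_*}(v)=0$. Since $|\Lambda_{jj}|,|\Lambda_{lj}|\ge\beta/K$, Lemma 9 gives
$$\operatorname{score}(A,j)\ge\frac{c\beta\gamma^2}{KL}-\sigma .$$
This exceeds $3\eta$ when $C_2$ is large.

Some $j\notin A$ always has $\Pi_j\subseteq A$. By Steps 1 and 2 the algorithm selects such a $j$. By induction, it returns a topological ordering.

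*Step 3: the coefficients.* Let $j$ be selected after the set $A$, and put $\delta=\hat\beta_j-\beta_j$. For $a\in A$,
$$(M^z(\mathbf e_j-\beta_j))_a=\omega_j\lambda_j^z\Lambda_{ja}=0.$$
So $\beta_j$ is feasible with objective at most $(K+1)\sigma$. It follows that $|(M^z\delta)_a|\le2(K+1)\sigma$ for all $z$ and all $a\in A$.

For $l\in A$, the vector $w_l$ is supported on $A$, and hence
$$|\lambda_l^z(\Lambda\delta)_l|=|w_l^\top M^z\delta|\le2L(K+1)\sigma .$$
For $l\notin A$, (F1) gives $(\Lambda\delta)_l=0$. Since $\delta=W\Lambda\delta$,
$$\|\delta\|_\infty\le\frac{2L^2(K+1)\sigma}{\min_l\|\lambda_l\|_\infty}.$$
Lemma 9 now yields both stated bounds, with $C_3$ independent of $C_2$. By (7), they are below $\beta/2$ when $C_2$ is large, so $\widehat{\mathcal G}=\mathcal G$. ∎

### B.3 Proof of Theorem 3

Constants in this proof are absolute.

*Step 1: two subnetworks.* Let $d=\max\{1,d_*-1\}$, $m=e(H_d)$ and $\kappa_0=\min\{1/d,\sqrt{t/m}\}$. The endpoints of the edges of $H_d$ meet every edge of $G$. Hence $2m\ge\log^3p$ and $\rho\le2m$.

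If $d_*=1$, then $m\le t$ and $\kappa_0=1$. If $d_*\ge2$, then $m>td^2$, and Lemma 7 gives $\kappa_0m=\sqrt{tm}>td\ge\rho/6$. In both cases,
$$\kappa_0m\ge\rho/6,\qquad\kappa_0^2m\le t,\qquad m\ge d^2.\tag{9}$$

Color the units independently and uniformly with four colors. The number of edges of $H_d$ joining colors 1 and 2 has mean $m/8$ and variance at most $2dm$. The same holds for colors 3 and 4. By Chebyshev's inequality, each count is below $m/16$ with probability at most $512d/m\le512/\sqrt m$, which is less than $1/2$ for large $p_0$. Thus $H_d$ contains two vertex-disjoint bipartite subgraphs $H',H''$, each with at least $m/16$ edges.

*Step 2: the prior.* Let $\kappa=c_0\kappa_0$, with $c_0\le c_1$ fixed below. Draw $\Sigma_1,\dots,\Sigma_p$ independently from Lemma 10, using $H'$ for odd $j$ and $H''$ for even $j$.

Let $\theta=\arcsin\beta$, and group the variables into $q=\lfloor p/2\rfloor$ pairs $(l,j)=(2h-1,2h)$. A leftover variable is set equal to its error. Each pair is generated in one of two ways:
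$$\begin{aligned}\text{forward:}\quad&X_l=\varepsilon_l,&X_j&=\beta X_l+\varepsilon_j\cos\theta;\\ \text{reversed:}\quad&X_j=\varepsilon_j,&X_l&=\beta X_j+\varepsilon_l\cos\theta.\end{aligned}$$
Take $\Gamma=0$. Let $\mathbb Q_0$ be the law of $X$, averaged over the prior, when all pairs are forward. Let $\mathbb Q_h$ be the law when only pair $h$ is reversed. All these models satisfy Assumption 1, and they share their skeleton and $\Psi$.

For large $p_0$, with prior probability at least $1-pe^{-m/2048}\ge3/4$, every $j$ has $\|\Sigma_j\|_G^2\ge c\,c_0\rho$. Within a pair, the off-diagonal parts have disjoint supports, so
$$\|\alpha_1\Sigma_j+\alpha_2\Sigma_l\|_G^2=\alpha_1^2\|\Sigma_j\|_G^2+\alpha_2^2\|\Sigma_l\|_G^2 .$$
On this event the model lies in $\mathcal P_0\cap\mathcal P_1$, provided $c_2\le c\,c_0/2$.

*Step 3: the divergence.* The laws $\mathbb Q_h$ and $\mathbb Q_0$ are products over pairs and differ only in pair $h$. Apply to that pair the bijection $(X_l,X_j)\mapsto(X_l,(X_j-\beta X_l)/\cos\theta)$. The forward pair becomes $(\varepsilon_l,\varepsilon_j)$. The reversed pair becomes
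$$(\varepsilon_l\cos\theta+\varepsilon_j\sin\theta,\ -\varepsilon_l\sin\theta+\varepsilon_j\cos\theta).$$
The rows covered by $H'$ are independent of the other rows. On the first group $\varepsilon_j$ is white noise, and on the second group $\varepsilon_l$ is white noise. Apply Lemma 11 to each group, with angles $\theta$ and $-\theta$. By Lemma 10, $\ell^2=32\kappa$ and $\mathbb E\|\Delta\|_f^2\le32\kappa m$. With (9),
$$\mathrm{KL}(\mathbb Q_h\|\mathbb Q_0)\le C\beta^2\kappa^2m\le Cc_0^2\log p\le\tfrac18\log q,$$
where the last step fixes $c_0$.

*Step 4: Fano's inequality.* Draw $h$ uniformly from $[q]$. Its mutual information with $X$ is at most $\frac18\log q$. An ordering is topological for at most one of the $q$ DAGs. So the average error probability of $\hat\pi$ is at least $1-\frac18-\log2/\log q$, which is at least $3/4$ for $q\ge256$. Models outside $\mathcal P_0\cap\mathcal P_1$ contribute at most $1/4$ to this average. ∎

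### B.4 Proof of Corollary 4

Part 2 follows from Theorem 3, since an estimate of the DAG yields an ordering.

For Part 1, take $U$ attaining (4) and add one endpoint of each edge of $G-U$. The resulting set meets every edge of $G$ and has size at most $\min\{n,\rho+\rho^2/t\}$. Some model in $\mathcal P$ has an irreducible edge $l\to j$. For this edge, $\|\Sigma_j-\Sigma_l\|_G\ge\gamma/K^2$, by Lemma 6 in $\mathcal P_0$ and by definition in $\mathcal P_1$. By (8),
$$\gamma^2\le2K^6\min\{n,\rho+\rho^2/t\}.$$
Since $\rho>0$, the condition $\gamma^2\ge4K^6\rho$ forces $\rho\ge t$. Assumption 2 then gives $\log^3p\le\rho+\rho^2/t\le2\rho^2/t$, that is, $\log^2p/\beta\le\sqrt2\rho$. Thus $\bar\rho\le4\rho$ and $n\ge\gamma^2/(2K^6)$. So (7) holds when $C$ is large. ∎

### B.5 Proof of Corollary 5

A set that meets every edge of a regular graph has at least $n/2$ units. So a maximal matching has at least $n/4$ edges, and Assumption 2 holds.

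For every $U$, either $|U|\ge n/4$ or $e(G-U)\ge nd_G/4$. Therefore
$$\tfrac14\min\{n,\sqrt{nd_Gt}\}\le\rho\le\sqrt{nd_Gt}.$$
Both impossibility claims follow from Theorem 3, since the minimum equals $n$ for the complete graph.

If $n\ge Cn_*$, then $n\ge t$. Together with $n\ge\log^3p$, this gives $\bar\rho\le3\sqrt{nd_Gt}$, and (7) follows for large $C$. ∎

## Appendix C. Proofs of Intermediate Results

### C.1 Proof of Lemma 6

Let $\nu=\|\Theta'^{1/2}(\Sigma-\Sigma')\Theta^{1/2}\|_f$. Since $\Theta'-\Theta=\Theta'(\Sigma-\Sigma')\Theta$, both Frobenius norms in the statement are at most $K\nu$.

The matrix $\Sigma-\Sigma'$ has zero diagonal, and $\Theta'-\Theta$ vanishes at distinct non-adjacent pairs. Hence
$$\nu^2=\operatorname{tr}\{(\Sigma-\Sigma')(\Theta'-\Theta)\}\le\|\Sigma-\Sigma'\|_G\|\Theta-\Theta'\|_G\le K\nu\min\{\|\Sigma-\Sigma'\|_G,\|\Theta-\Theta'\|_G\}.$$
The claim follows. ∎

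### C.2 Proof of Lemma 7

Let $U_*$ be the set of units of degree $d_*$ in $H$. Then $|U_*|\le2e(H)/d_*\le2td_*$, and $U_*$ meets every discarded edge. So $e(G-U_*)\le td_*^2$, which gives $\rho\le3td_*$. Applying (8) to the discarded edges gives the bound on $\|S\|_H$.

Next let $U$ attain (4), and put $d=\max\{1,\lceil2\rho/t\rceil\}$. Then
$$e(H_d)\le d|U|+e(G-U)\le d\rho+\rho^2/t\le td^2 .$$
Hence $d_*\le d\le2\rho/t+1$. ∎

### C.3 Proof of Lemma 8

Write $d=d_*$ and $m=e(H)$, and let $A_H$ be the adjacency matrix of $H$. Each column has covariance $\sum_j\Lambda_{ja}^2\Sigma_j+\Gamma_{aa}I\preceq K^2I$. So $Y_a=T_ag$, for one standard Gaussian vector $g$ and matrices with $\|T_a\|_2\le K$.

Fix $a,b,r,s$, not necessarily distinct, and put
$$\xi=Y_a\circ Y_b-\Psi_{ab}\mathbf 1,\qquad\zeta=Y_r\circ Y_s-\Psi_{rs}\mathbf 1,\qquad Q=Q(ab\,|\,rs)=\xi^\top A_H\zeta .$$
By (T1), for every fixed $u\in\mathbb R^n$,
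$$\|u^\top\zeta\|_{L^q}\le C(\sqrt q\|u\|_2+q\|u\|_\infty).\tag{10}$$
The same holds for the centered product of any two columns.

*Mean.* Isserlis' formula gives $\mathbb EQ(ab\,|\,rs)=\sum_{i\sim k}(C^{ik}_{ar}C^{ik}_{bs}+C^{ik}_{as}C^{ik}_{br})$. By symmetry of $C^{ik}$,
$$\mathbb E\{Q(ar\,|\,bs)+Q(as\,|\,br)-Q(ab\,|\,rs)\}=2M^{rs}_{ab}.$$

*Fluctuation.* We may assume $m\ge1$, since otherwise $Q=0$. We have
$$\nabla Q=T_a^\top(Y_b\circ A_H\zeta)+T_b^\top(Y_a\circ A_H\zeta)+T_r^\top(Y_s\circ A_H\xi)+T_s^\top(Y_r\circ A_H\xi).$$
The four terms have the same form, so consider $F=\|Y_b\circ A_H\zeta\|_2$. By Cauchy–Schwarz and (10) with $q=4$, $\mathbb EF^2\le C\sum_i\deg_H(i)\le Cm$.

With $D_b=\operatorname{diag}(Y_b)$, differentiating the vector $Y_b\circ A_H\zeta$ gives, almost everywhere,
$$\|\nabla F\|_2\le K\big(\|A_H\zeta\|_\infty+\|D_bA_HD_r\|_2+\|D_bA_HD_s\|_2\big).$$
Applying Cauchy–Schwarz to $u^\top D_bA_HD_rv=\sum_{i\sim k}(u_iy_{kr})(y_{ib}v_k)$ gives
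$$\|D_bA_HD_r\|_2^2\le\Big(\max_i\sum_{k:\,k\sim i}y_{kr}^2\Big)\Big(\max_k\sum_{i:\,i\sim k}y_{ib}^2\Big).$$
These maxima, and $\|A_H\zeta\|_\infty$, involve at most $2m$ nonzero terms. The $L^q$ norm of such a maximum is at most $e$ times the largest $L^{q'}$ norm of a term, where $q'=q+\log(2m)$. So (10) yields $\big\|\|\nabla F\|_2\big\|_{L^q}\le C(d+q')$.

Apply (T2) first to $F$ and then to $Q$. This gives
$$\|Q-\mathbb EQ\|_{L^q}\le C\big(\sqrt{mq}+q(d+q')\big)\le C(\sqrt{mq}+qd+q^2),$$
where we used $q\log(2m)\le q^2+\log^2(2m)$ and $\log^2(2m)\le C\sqrt m$.

*Union bound and centering.* Take $q=7x$, and use Markov's inequality, (10) and $x\le n$. Outside an event of probability at most $5p^4e^{-7x}\le e^{-x}$, all quadruples satisfy
$$|Q-\mathbb EQ|\le C(\sqrt{mx}+xd+x^2),\qquad|\bar\xi|,|\bar\zeta|\le C\sqrt{x/n},\qquad|\mathbf 1^\top A_H\xi|,|\mathbf 1^\top A_H\zeta|\le Cd\sqrt{nx},$$
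where bars denote averages of coordinates.

Since $\widehat Q=(\xi-\bar\xi\mathbf 1)^\top A_H(\zeta-\bar\zeta\mathbf 1)$ and $\mathbf 1^\top A_H\mathbf 1\le nd$, we get $|\widehat Q-Q|\le Cxd$. From $m\le td^2$ and $x=\beta^2t$, both $\sqrt{mx}$ and $xd$ are at most $\beta td$. This proves the claim for $z\in[p]^2$. For $z=0$, the entrywise error is $R|\bar\xi|\le C\sigma_0$. ∎

### C.4 Proof of Lemma 9

By homogeneity, assume $|\alpha_1|+|\alpha_2|=1$. Put $S=\alpha_1\Sigma_j+\alpha_2\Sigma_l$ and $\nu=\|\alpha_1\lambda_j+\alpha_2\lambda_l\|_\infty$. For every variable $h$, (3) gives $w_h^\top C^{ik}w_h=(\Sigma_h)_{ik}$. So by (6),
$$|\langle S,\Sigma_h\rangle_H|=\Big|\sum_{r,s}W_{rh}W_{sh}(\alpha_1\lambda_j^{rs}+\alpha_2\lambda_l^{rs})\Big|\le L^2\nu,\qquad L=K(K+1).$$
Taking $h=j$ and $h=l$ gives $\|S\|_H^2\le L^2\nu$.

In $\mathcal P_1$, Lemma 7 and (7) give $\|S\|_H^2\ge\gamma^2-4K^2td_*\ge\gamma^2/2$. This proves the first claim. The same argument with $S=\Sigma_j$, for any $j$, proves the second.

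In $\mathcal P_0$, Lemmas 6 and 7 and (7) give $\|\Sigma_j-\Sigma_l\|_H^2\ge\gamma^2/(2K^4)$. The coordinate $z=0$ gives $\|\lambda_j\|_\infty\ge R$ and $R|\alpha_1+\alpha_2|\le\nu$. Also $R\ge d_*\sqrt{tn}\ge\sqrt{n\,e(H)}$, so every $h$ satisfies
$$\|\Sigma_h\|_H^2\le\min\{2e(H),Kn\}\le KR .$$
By symmetry, assume $|\alpha_1|\ge1/2$. From $\alpha_1(\Sigma_j-\Sigma_l)=S-(\alpha_1+\alpha_2)\Sigma_l$ and $|\alpha_1+\alpha_2|\le1$,
$$\frac{\gamma^2}{8K^4}\le2\|S\|_H^2+2|\alpha_1+\alpha_2|KR\le(2L^2+2K)\nu .$$
This proves the first claim in $\mathcal P_0$. ∎

### C.5 Proof of Lemma 10

Identify $g\in\mathbb R^{m'}$ with a weighted biadjacency matrix of $H'$, omitting isolated units. Let $\epsilon=1/144$, and let $\mathsf P$ be the Euclidean projection onto the closed convex set
$$\mathcal K=\{g\in\mathbb R^{m'}:\text{ the matrix }g\text{ has operator norm at most }4\sqrt d/\epsilon^2\}.$$

*Step 1: the projection keeps a constant fraction of the norm.* Using (T4) to remove bad rows and columns follows Le, Levina and Vershynin (2017). Let $d_i$ be the degrees in $H'$, and put $\tilde g_{ik}=\sqrt{d_id_k}\,g_{ik}$.

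For signs, $(s_is'_k-r_ir'_k)^2\le(s_i-r_i)^2+(s'_k-r'_k)^2$. So (T3) compares $s^\top\tilde gs'$ with $\sum_{i,k}\sqrt{d_id_k}(g_{ik}s_i+g'_{ik}s'_k)$, where $g'$ is an independent copy of $g$. Summing over the units on both sides of $H'$, we obtain
$$\mathbb E\|\tilde g\|_{\infty\to1}\le\sum_i\Big(d_i\sum_{k:\,k\sim i}d_k\Big)^{1/2}\le2m'\sqrt d .$$

With probability at least $1-\epsilon$, therefore, $\|\tilde g\|_{\infty\to1}\le2m'\sqrt d/\epsilon$. On this event apply (T4) to $\tilde g$. Set to zero the rows of $g$ with $\pi_i>d_i/(\epsilon m')$ and the columns with $\pi'_k>d_k/(\epsilon m')$. This removes at most $2\epsilon m'$ edges. What remains has operator norm at most $2\|\tilde g\|_{\infty\to1}/(\epsilon m')$, so it lies in $\mathcal K$.

Let $\mathcal D(g)$ be a smallest set of edges whose removal puts $g$ in $\mathcal K$, with ties broken by a fixed rule. We have shown that $\mathbb E|\mathcal D|\le3\epsilon m'$. By Cauchy–Schwarz,
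$$\mathbb E\|g-\mathsf Pg\|_f^2\le\mathbb E\sum_{(i,k)\in\mathcal D}g_{ik}^2\le(3\epsilon m')^{1/2}(3m')^{1/2}=m'/4 .$$
Since $\mathbb E\|g\|_f\ge\sqrt{2m'/\pi}$, we get $\mathbb E\|\mathsf Pg\|_f\ge\sqrt{m'}/4$. The map $\mathsf P$ is 1-Lipschitz, so (T2) gives
$$\mathbb P\big(\|\mathsf Pg\|_f\ge\sqrt{m'}/8\big)\ge1-e^{-m'/128}.\tag{11}$$

*Step 2: normalizing the diagonal.* Let $J$ be the symmetric $n\times n$ matrix with entries $\sqrt\kappa(\mathsf Pg)_{ik}$ on the edges of $H'$ and zeros elsewhere. For small $c_1$, $\|J\|_2\le1/20$.

On diagonal matrices $D$ with $D-J\succ0$, the function $\operatorname{tr}D-\log\det(D-J)$ is strictly convex. It diverges at the boundary and, by Hadamard's inequality, at infinity. At its unique minimizer, $\Sigma=(D-J)^{-1}$ has unit diagonal, so $\Sigma\in\mathcal C(G)$. Define $\Delta=\Sigma-I$. It vanishes on the units not covered by $H'$, and $\Delta(0)=0$.

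We have $D_{ii}=(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}=1$, so $\|\Sigma\|_2\le20/19$. The diagonal of the identity $(D-J)\Sigma=I$ gives $D_{ii}=1+(J\Sigma)_{ii}\le20/19$. Hence the eigenvalues of $D-J$ lie in $[0.95,1.11]$, which gives $\|\Delta\|_2\le1/8$.

Lemma 6 with $K=2$ now yields
$$\|\Delta(g)-\Delta(g')\|_f\le4\sqrt{2\kappa}\,\|g-g'\|_f,\qquad\|\Delta(g)\|_G\ge\tfrac14\sqrt{2\kappa}\,\|\mathsf Pg\|_f .$$
With (11), this proves the Lipschitz bound and the probability bound.

*Step 3: the mean.* Changing the signs of all edges at a unit $i$ preserves $\mathcal K$ and the law of $g$, and it commutes with $\mathsf P$. By uniqueness of $D$, it changes the sign of $\Delta_{ik}$ for every $k\ne i$. The diagonal of $\Delta$ is zero, so $\mathbb E\Delta=0$. ∎

### C.6 Proof of Lemma 11

For $0\le a\le4$, let $\mu_a$ be the mixture of $\mathcal N_n(0,I+a\Delta)$ over $g$, and put $f_a=d\mu_a/d\mu_0$. All these covariances have eigenvalues in $[1/2,3/2]$. The flow in (T5) takes $\mu_a$ to $\mu_{ae^{-2\tau}}$.

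*Step 1: Fisher information.* We show that
$$\mathcal I(\mu_a)\le\mathcal I_*:=128\,\ell^2\,\mathbb E\|\Delta\|_f^2\qquad\text{for }0\le a\le2.\tag{12}$$
The argument combines a Stein-kernel representation of the score, as in Ledoux, Nourdin and Peccati (2015), with an information bound of the kind used by Russo and Zou (2016).

Given $g$, draw $V'\sim\mathcal N_n(0,I+2a\Delta)$, and let $Z'$ be an independent standard Gaussian vector. Then $V_a=(V'+Z')/\sqrt2$ has law $\mu_a$, and
$$\mathbb E[Z'\mid V_a,g]=(I+a\Delta)^{-1}V_a/\sqrt2 .$$
Differentiating the mixture density gives
$$\nabla\log f_a(V_a)=\mathbb E\big[a\Delta(I+a\Delta)^{-1}V_a\mid V_a\big]=\sqrt2\,a\,\mathbb E[\Delta Z'\mid V_a].$$
Condition further on $(V',Z')$ and use Jensen's inequality. Since $Z'$ is independent of $(g,V')$,
$$\mathcal I(\mu_a)\le2a^2\,\mathbb E\big\|\mathbb E[\Delta\mid V']\,Z'\big\|_2^2=2a^2\,\mathbb E\big\|\mathbb E[\Delta\mid V']\big\|_f^2 .$$

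For any symmetric $S$ and any probability law $\nu$ for $g$, the variational formula for divergence and (T2) give
$$\operatorname{tr}(S\,\mathbb E_\nu\Delta)\le\mathrm{KL}(\nu\|\mathcal N(0,I))+\ell^2\|S\|_f^2/2 .$$
Optimizing over $S$ yields $\|\mathbb E_\nu\Delta\|_f^2\le2\ell^2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

Take $\nu$ to be the posterior of $g$ given $V'$. The expected divergence is then the mutual information of $g$ and $V'$, which is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N_n(0,I+2a\Delta)\,\|\,\mu_0\big)\le2a^2\,\mathbb E\|\Delta\|_f^2 .$$
Here we used $y-\log(1+y)\le y^2$ for $|y|\le1/2$. Altogether $\mathcal I(\mu_a)\le8a^4\ell^2\mathbb E\|\Delta\|_f^2$, which proves (12).

*Step 2: the rotation.* Put $b=\cos^2\theta=e^{-2\tau}$, so that $\tau\le\sin^2\theta\le1/4$. The measure $\mu_0\otimes\mu_0$ is invariant under the rotation, and $V\cos\theta+Z\sin\theta$ has law $\mu_b$. Therefore
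$$\begin{aligned}\mathrm{KL}(P_\theta\|P_0)&=\mathbb E\log f_1(V)-\mathbb E\log f_1(V\cos\theta+Z\sin\theta)\\&=\big\{\mathrm{KL}(\mu_1\|\mu_0)-\mathrm{KL}(\mu_b\|\mu_0)\big\}+\mathrm{KL}(\mu_b\|\mu_1).\end{aligned}$$
By (T5) and (12), the term in braces is at most $\tau\mathcal I_*$.

The laws $\mu_b$ and $\mu_1$ are the images of $\mu_{2b}$ and $\mu_2$ under the kernel $v\mapsto\mathcal N_n(v/\sqrt2,I/2)$. The divergence between the values of this kernel at $v$ and $v'$ is $\|v-v'\|_2^2/2$. Joint convexity of divergence, applied to an optimal coupling, followed by (T5) and (12), gives
$$\mathrm{KL}(\mu_b\|\mu_1)\le\tfrac12\mathcal W_2^2(\mu_{2b},\mu_2)\le\tfrac12\tau^2\mathcal I_* .$$
The sum of the two terms is at most $2\,\mathcal I_*\sin^2\theta$. ∎
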